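# Minimax Goodness-of-Fit Test for Mismatched Self-Exciting Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative Hawkes model can be checked by testing whether a real sequence and a simulated one, each of length $T$, share a triggering function. Wei, Zhu, Zhang and Xie (2021) proposed a Generalized Score (GS) test for this purpose, with a $\chi^2$ limit for a fixed number of histogram bins. We construct a GS statistic whose null law is asymptotically $\chi^2_n$ for any number $n=o(T^2)$ of bins, and show that the approximation fails at $n\asymp T^2$. The background rates are unknown and may differ. The triggering functions are bounded and supported in a known interval, but need not be smooth. A weighted version attains the minimax power, with its exact constant, against differences in a Sobolev ball of any order $s>0$. Another version adapts to $s$ at the optimal $\log\log T$ cost.

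## 1 Introduction

Self-exciting point processes (Hawkes, 1971) describe data in which one event makes later events more likely, such as earthquakes, infections and crimes. Their intensity is a background rate plus the effects of past events. The second part, encoded by the *triggering function*, is usually what a fitted model is meant to capture.

Wei et al. (2021) check this part by comparing real data with data simulated from the fitted model. They project both triggering functions onto histograms with a fixed number of bins and test whether the projections agree. Differences that vanish under this projection go undetected, however long the record.

Two difficulties arise when the resolution grows. (1) There may be far more parameters than events, so quasi-likelihood asymptotics do not apply. (2) The histogram is mismatched, and the likelihood projection depends on the background rate. When the backgrounds differ and the triggering function is rough, the two approximation errors need not cancel or be small.

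**Contribution.** We define a new GS statistic and prove the following.

1. Its null law is asymptotically $\chi_n^2$ for all $1\le n=o(T^2)$, and this range is exact for the statistic (Theorem 1).
2. It has a noncentral $\chi^2$ local power function, and with shrinking bins it detects every fixed difference (Theorem 2).
3. The minimax separation rate for differences of smoothness $s>0$ is $T^{-2s/(4s+1)}$. We find the exact minimax power at this rate and attain it (Theorem 3).
4. For unknown $s$, the optimal rate is $(\sqrt{\log\log T}/T)^{2s/(4s+1)}$ (Theorem 4).

The key observation is that isolated events make the empirical information invertible on all of $L^2$, not only on a finite-dimensional subspace. Inverting it there removes the mismatch bias without smoothness assumptions.

**Related Work.** The closest results are Theorems 1 and 2 of Wei et al. (2021). Our proofs do not use them. As printed, their variance estimate $S_TS_T^\top$ has rank one and their noncentrality parameter omits the inverse covariance, so both need modification even for fixed bins.

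Kling and Vetter (2024) and Baars, Can and Laeven (2025) test parametric point-process models. Dachian and Kutoyants (2006) test a Poisson null against contiguous self-exciting alternatives. For nonparametric Hawkes models, Reynaud-Bouret and Schbath (2010) study estimation rates. Duverger and Rousseau (2026) develop efficiency theory for smooth functionals, and our Lemma 3(iii) is a version of their description of the information operator.

Minimax tests are known for Poisson intensities (Ingster and Kutoyants, 2007; Fromont, Laurent and Reynaud-Bouret, 2013). Sansonnet and Tuleau-Malot (2013) treat a parent–child model and leave self-excitation open. We know of no earlier exact minimax testing constant over smoothness classes for Hawkes processes. In Gaussian white noise the rate is due to Ingster, the constant and optimal weights to Ermakov (1990), and the adaptive rate to Spokoiny (1996); see Ingster and Suslina (2003) and Ji and Nussbaum (2017).

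We borrow the renewal structure of Hawkes processes (Costa et al., 2020), split-sample one-step estimation (Schick, 1986), diagonal removal (Chen and Qin, 2010), Gaussian comparison of quadratic forms (see Xu, Zhang and Wu, 2014), and an interpolation device of Meyers (1963). The threshold $T^2$ parallels that for Pearson's statistic (Rempała and Wesołowski, 2016).

## 2 Problem set-up

### 2.1 Mathematical background

A Hawkes process started empty at time $0$ has intensity $\lambda_t=\mu+\sum_{t_j<t}\phi(t-t_j)$. We assume that $\phi$ vanishes outside a known interval, scaled to be $(0,1]$.

Regard $\theta=(\mu,\phi)$ as a function on $[0,1]$, with $\theta(0)=\mu$ and $\theta(u)=\phi(u)$ for $u>0$. Norms $\|\cdot\|_q$ and the inner product refer to Lebesgue measure plus a unit mass at $0$. Put
$$X_t(f)=f(0)+\sum_{t-1\le t_j<t}f(t-t_j),$$
so that $\lambda_t=X_t(\theta)$. For a known $M\ge2$, let
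$$\bar\Theta=\{1/M\le\mu\le M,\ 0\le\phi\le M\},\qquad \Theta=\Big\{\theta\in\bar\Theta:\int\phi\le1-1/M\Big\}.$$

A *cycle* ends as soon as one time unit has passed after an event with no further event. The process then restarts, so the cycles are i.i.d. A cycle has events $t_1<\dots<t_K$, length $\tau=t_K+1$, and likelihood
$$\prod_{i\le K}X_{t_i}(\theta)\,\exp\Big(-\int_0^\tau X_t(\theta)\,dt\Big).\tag{1}$$
At a working value $\vartheta\in\bar\Theta$, its score and information are
$$S_\vartheta(f)=\sum_{i\le K}\frac{X_{t_i}(f)}{X_{t_i}(\vartheta)}-\int_0^\tau X_t(f)\,dt,\qquad \langle f,G_\vartheta g\rangle=\int_0^\tau\frac{X_t(f)X_t(g)}{X_t(\vartheta)}\,dt.$$
Define $I_\theta f=\mathbb E_\theta[G_\theta f]$ and
$$w_\theta(u)=\mathbb E_\theta\sum_{j\le K}\frac1{\lambda_{t_j+u}}\quad(0<u\le1),\qquad w_\theta(0)=1.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. Bounded functions also denote multiplication operators. Constants $c,C>0$ depend only on $M$ unless stated otherwise.

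### 2.2 Problem formulation

We observe two independent Hawkes processes on $[0,T]$, with parameters $\theta_z=(\mu_z,\phi_z)\in\Theta$, $z=1,2$. With $\delta=\phi_1-\phi_2$, we test at level $\alpha\in(0,1)$
$$H_0:\delta=0\qquad\text{versus}\qquad H_1:\delta\ne0.$$
The parameters may depend on $T$. **Throughout, $\theta_z\to\theta_z^0\in\Theta$ in $L^2$ as $T\to\infty$**, at an arbitrary speed. This includes fixed parameters. By a subsequence argument, our statements about the level are uniform over $L^2$-compact sets of null parameters.

**Remark 1** (Model mismatch). The null concerns the triggering functions themselves. They need not be histograms, nor be approximable by histograms at any given rate.

**Remark 2** (Scope). Bounded memory is common in nonparametric Hawkes theory. Wei et al. impose it only on their working model, whereas we impose it on the data. We do not cover untruncated exponential or power kernels.

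## 3 Proposed goodness-of-fit test

Choose orthonormal functions $\mathbf e=(e_1,\dots,e_n)^\top$ with
$$\mathbf e(0)=0,\qquad |\mathbf e(u)|^2\le Mn.\tag{2}$$
The *histogram basis* consists of the normalized indicators of $n$ bins that partition $(0,1]$, each of length at least $1/(Mn)$. Also choose $\gamma=\gamma_T\in[\frac12n^{-1/4},\frac12]$.

**Step 1: Fit a pilot model to each sequence.** Use the first $\lceil\sqrt T\rceil$ cycles of sequence $z$. Minimize $\int X_t(f)^2dt-2\sum_iX_{t_i}(f)$ over the space $\mathcal V$ of functions that are constant on $\lceil T^{1/4}\rceil$ equal bins and arbitrary at $0$. Clip the minimizer pointwise to obtain $\tilde\theta_z\in\bar\Theta$. With $\bar\tau_z$ the average length of these cycles, put
$$b_z=\lfloor(1-T^{-1/8})T/\bar\tau_z\rfloor,\qquad k_z=\lceil\gamma b_z\rceil,\qquad m_z=b_z-k_z.$$

**Step 2: Invert the information.** Let $\hat I_z$ be the average of $G_{\tilde\theta_z}$ over the next $k_z$ cycles. Let $\hat J_z$ be its inverse on $L^2$. Appendix B gives this inverse as a geometrically convergent series; we do not study its computational cost.

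**Step 3: Compute the GS statistic.** For each of the following $m_z$ cycles, form
$$Y_{zi}=\big(\langle\tilde\theta_z,e_j\rangle+S_{\tilde\theta_z}(\hat J_ze_j)\big)_{j\le n},$$
with the score computed on that cycle. For a symmetric matrix $A$, put
$$U(A)=T\Big[\sum_{z=1}^2\frac{\sum_{i\ne i'}Y_{zi}^\top AY_{zi'}}{m_z(m_z-1)}-2\bar Y_1^\top A\bar Y_2\Big],\qquad \hat\Omega=\sum_{z=1}^2\frac T{m_z}\big(\langle e_j,\hat J_ze_l\rangle\big)_{j,l}.$$

**Definition 1** (GS statistics).
$$\widehat{GS}_T=n+U(\hat\Omega^{-1}),\qquad Z_T(A)=\frac{U(A)}{\sqrt2\,\|A^{1/2}\hat\Omega A^{1/2}\|_F}.$$

If a step is undefined, or the required cycles have not ended by time $T$, both statistics are set to zero. We show that this has probability $o(1)$. In the proofs we may therefore define all cycles on the infinite paths.

## 4 Theoretical Analysis

All proofs are in the appendices. Write $I_z=I_{\theta_z^0}$, $w_z=w_{\theta_z^0}$ and $\tau_z=\mathbb E_{\theta_z^0}\tau$, and set
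$$\Sigma=\tau_1I_1^{-1}+\tau_2I_2^{-1},\qquad \sigma^2=\frac{\tau_1}{w_1}+\frac{\tau_2}{w_2},$$
$$\Omega_0=\frac{(\langle e_j,\Sigma e_l\rangle)_{j,l}}{1-\gamma},\qquad x_0=\sqrt T\,(\langle\delta,e_j\rangle)_j.$$
Let $\mathcal F_1$ be generated by the cycles of Step 1, and $\mathcal F_2$ by those of Steps 1 and 2. Let $x$ and $\Omega$ be the mean and covariance of $\sqrt T(\bar Y_1-\bar Y_2)$ given $\mathcal F_2$. Put $\xi_{zi}=Y_{zi}-\mathbb E[Y_{zi}\mid\mathcal F_2]$.

**Lemma 1** (Asymptotic properties of the score vectors). *Let $n=O(T^2)$. There are $p\in(2,3]$, depending only on $M$, and events $\mathcal E_T\in\mathcal F_2$ of probability tending to one, such that the following hold.*

*(i) On $\mathcal E_T$, we have $cT\le m_z\le T$, the eigenvalues of $\hat\Omega$ and $\Omega_0$ lie in $[c,C]$, and*
$$\mathbb E\big[|y^\top\xi_{zi}|^q\mid\mathcal F_2\big]\le C\|y^\top\mathbf e\|_q^q\qquad(y\in\mathbb R^n,\ q\in\{2,p\}).$$

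*(ii) $|x-x_0|=o_P(\gamma^{-1/2})=o_P(n^{1/8})$.*

*(iii) $\|\Omega-\Omega_0\|_F+\|\hat\Omega-\Omega_0\|_F=o_P(\sqrt n)$.*

*These statements hold simultaneously for $O(\log T)$ deterministic bases with a common $\gamma$.*

The next two theorems use the histogram basis. Let $P$ be the projection onto its span.

**Theorem 1** (Asymptotic null distribution). *Assume $H_0$.*

*(i) If $1\le n=o(T^2)$, then*
$$\sup_t\big|\mathbb P(\widehat{GS}_T\le t)-\mathbb P(\chi_n^2\le t)\big|\to0.$$

*(ii) If the bins are equal and $n\asymp T^2$, this supremum has a positive lower limit at every fixed null parameter.*

The GS test rejects above the upper $\alpha$-quantile of $\chi_n^2$. Put $\Delta_T=x_0^\top\Omega_0^{-1}x_0$, which is of order $T\|P\delta\|_2^2$.

**Theorem 2** (Power function). *Let $1\le n=o(T^2)$.*

*(i) If $\Delta_T/\sqrt n\to\infty$, the power tends to one. This covers every fixed $\delta\ne0$ when the longest bin shrinks to zero.*

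*(ii) If $\Delta_T=O(\sqrt n)$ and $\|P\delta\|_4=O(\|P\delta\|_2)$, then*
$$\sup_t\big|\mathbb P(\widehat{GS}_T\le t)-\mathbb P(\chi_n^2(\Delta_T)\le t)\big|\to0,$$
*where $\Delta_T$ is the noncentrality parameter. The norm condition is automatic for bounded $n$.*

We now compare with all possible tests. With $\hat\delta_j=\int_0^1\delta(u)e^{-2\pi iju}du$, define
$$W(s,L)=\Big\{\delta:\sum_{j\in\mathbb Z}|j|^{2s}|\hat\delta_j|^2\le L^2\Big\}.$$
Fix a null point $\theta^0$ with $\theta_z^0=(\mu_z^0,\phi^0)$. The local alternative is
$$\mathcal A_T(s,L,\rho)=\Big\{(\theta_1,\theta_2)\in\Theta^2:\ \max_z\|\theta_z-\theta_z^0\|_2\le\frac1{\log T},\ \delta\in W(s,L),\ \|\delta\|_2\ge\rho\Big\}.$$
Only the difference is required to be smooth. Call $\theta^0$ *interior* if $0<\inf\phi^0\le\sup\phi^0<M$ on $(0,1]$.

The *Fourier basis of order $r$* consists of $1$, $\sqrt2\cos2\pi ju$ and $\sqrt2\sin2\pi ju$ on $(0,1]$, for $1\le j\le r$. It satisfies (2) with $n=2r+1$. Let $\Phi$ be the standard normal distribution function and $c_\alpha=\Phi^{-1}(1-\alpha)$.

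**Theorem 3** (Exact minimax power). *Fix $s,L,\rho_0>0$, let $\rho_T=\rho_0T^{-2s/(4s+1)}$, and define $\beta>0$ by*
$$\beta^2=\frac{2s+1}{2(4s+1)^{1+1/(2s)}}\cdot\frac{\rho_0^{4+1/s}}{L^{1/s}\,V},\qquad V=\int_0^1\sigma^4(u)\,du.$$

*(i) Use the Fourier basis of order $r=\lceil((4s+1)L^2/\rho_T^2)^{1/(2s)}\rceil$ and $\gamma=\frac12n^{-1/4}$. Let $A$ be diagonal, with entry $1-(j/r)^{2s}$ at frequency $j$. The test $Z_T(A)>c_\alpha$ has rejection probability tending to $\alpha$ under $H_0$, and*
$$\liminf_T\ \inf_{\mathcal A_T(s,L,\rho_T)}\mathbb P(Z_T(A)>c_\alpha)\ge\Phi(\beta-c_\alpha).$$

*(ii) If $\theta^0$ is interior, any tests $\varphi_T$ with $\limsup_T\mathbb E_{\theta^0}\varphi_T\le\alpha$ satisfy*
$$\limsup_T\ \inf_{\mathcal A_T(s,L,\rho_T)}\mathbb E\varphi_T\le\Phi(\beta-c_\alpha).$$

The test in (i) does not use $\theta^0$, while the tests in (ii) may. It is therefore optimal at all interior null points at once. For $s<1/4$ it uses more basis functions than there are events.

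For unknown smoothness, put $\ell_T=\sqrt{\log\log T}$ and $\rho_T^*(s,L)=L^{1/(4s+1)}(\ell_T/T)^{2s/(4s+1)}$.

**Theorem 4** (Adaptation).

*(i) Take $\gamma=1/\log T$. Reject if $Z_T(\mathrm{Id})>2\ell_T$ for the Fourier basis of some order $r=2^j\in[\log^4T,\,T^2/\log T]$. Under $H_0$ the rejection probability tends to zero. There is $C_*=C_*(M)$ such that, for every $s,L>0$, the power tends to one uniformly over $\mathcal A_T(s,L,C_*\rho_T^*(s,L))$.*

*(ii) Let $\theta^0$ be interior, $L>0$ and $0<s_1<s_2$. There is $c_*>0$ such that any tests with $\limsup_T\mathbb E_{\theta^0}\varphi_T\le\alpha$ satisfy*
$$\limsup_T\ \inf_{s_1\le s\le s_2}\ \inf_{\mathcal A_T(s,L,c_*\rho_T^*(s,L))}\mathbb E\varphi_T\le\alpha.$$

## Appendix A. Moments of a cycle

Let $\mathcal U$ be the list of *lags* $t_i-t_j\in(0,1]$ in a cycle. It has at most $K^2$ entries.

**Lemma 2.** *There is $\eta=\eta(M)>0$ such that, uniformly on $\Theta$, $\mathbb Ee^{\eta K}\le C$, each moment of $\tau$ is bounded, and for measurable $h\ge0$,*
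$$\mathbb E\Big[e^{\eta K}\sum_{u\in\mathcal U}h(u)\Big]\le C\int_0^1h,\qquad \mathbb E\Big[e^{\eta K}\sum_{u,v\in\mathcal U}^{\ne}h(u,v)\Big]\le C\int_0^1\!\!\int_0^1h.\tag{3}$$
*The second sum runs over distinct entries of the list.*

*Proof.* Put $\epsilon=1/(2M)$ and $\upsilon(u)=\int_u^1(\phi+\epsilon)$, so that $\upsilon(0)\le1-\epsilon$. Let $n_t$ count the events in $(t-1,t]$, and let $W_t\le n_t$ be the sum of $\upsilon(t-t_j)$ over them. Then $W$ jumps by $\upsilon(0)$ at events and otherwise decreases at rate $\lambda_t-\mu+\epsilon n_t$.

Take $\Psi(y)=e^{a_1y}+a_3(1-e^{-a_2y})$, where $a_1>0$ satisfies $e^{a_1(1-\epsilon)}-1\le a_1$ and $a_2=(M+1)/\epsilon$. The increment $\Psi(y+\upsilon(0))-\Psi(y)$ is at most $\Psi'(y)$, and also at most $a_1e^{a_1y}+a_3e^{-a_2y}$. Use the first bound for the jump rate $\lambda_t-\mu$ and the second for the rate $\mu$. While $n_t\ge1$, the drift of $\Psi(W_t)$ is then at most
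$$a_1(M-\epsilon n_t)e^{a_1W_t}-a_3e^{-a_2W_t}\le-\tfrac12a_1\epsilon n_te^{a_1W_t}.$$
The last inequality is immediate if $n_t\ge2M/\epsilon$. Otherwise $W_t$ is bounded, and it holds for large $a_3$.

Multiplying $\Psi(W_t)$ by $e^{\eta_0N(t)}$, where $N$ counts events, adds at most $C\eta_0n_te^{a_1W_t}$ to this drift, apart from the common factor. For small $\eta_0$, the product is thus a nonnegative local supermartingale from $t_1$ to $\tau$. Since $\Psi\ge1$, optional stopping and Jensen's inequality give
$$\mathbb E[e^{\eta K}\mid\mathcal H_{t_i}]\le e^{C_0\eta i}\quad\text{on }\{i\le K\},\qquad 0<\eta\le\eta_0,$$
where $\mathcal H$ is the history and $C_0=C_0(M)$. Taking $i=1$ bounds $\mathbb Ee^{\eta_0K}$. Moreover $\tau\le t_1+K$, where $t_1$ is exponential with rate $\mu$ and independent of $(K,\mathcal U)$.

Now let $h_t(v)\ge0$ be predictable, nondecreasing in $t$, and supported on $v\in(0,1]$. Condition on $\mathcal H_{t_i}$, replace $dN_t$ by $\lambda_tdt$, and use $\lambda_t\le M(1+K)$. This gives
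$$\mathbb E\Big[e^{\eta K}\sum_{j<i\le K}h_{t_i}(t_i-t_j)\Big]\le\mathbb E\Big[MK(1+K)e^{C_0\eta(K+1)}\int h_\tau\Big]\le C_\eta\,\mathbb E\Big[e^{(C_0+1)\eta K}\int h_\tau\Big].$$
Fix $\eta=\eta_0/(C_0+1)^2$. A deterministic $h$ gives the first bound in (3), even with $(C_0+1)\eta$ in place of $\eta$.

For two lags ending at different events, take $h_t(v)=\sum h(u,v)$, summed over the lags $u$ ending before $t$. Then apply the first bound. The opposite order is symmetric. Two lags ending at the same event have the form $v,u+v$, where $u=t_j-t_{j'}$ and $v=t_i-t_j$ end at different events. This change of variables has Jacobian one, so it reduces to the previous case. ∎

In particular, $S_\vartheta(f)$ does not depend, almost surely, on the version of $f\in L^2$.

## Appendix B. Asymptotic properties of the score vectors

For $\theta\in\Theta$ and $\vartheta\in\bar\Theta$, put $I_{\theta,\vartheta}f=\mathbb E_\theta[G_\vartheta f]$. Let $\Gamma_{\theta,\vartheta}$ be the covariance operator of $S_\vartheta$ under $\theta$. We write $\|\cdot\|_{q\to q'}$ for the operator norm from $L^q$ to $L^{q'}$.

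**Lemma 3.**

*(i) $\mathbb E_\theta S_\vartheta(f)=\langle f,I_{\theta,\vartheta}(\theta-\vartheta)\rangle$ and $\Gamma_{\theta,\theta}=I_\theta$. For $2\le q\le3$, we have $\mathbb E_\theta|S_\vartheta(f)|^q\le C\|f\|_q^q$ and $\|\Gamma_{\theta,\vartheta}\|_{q\to q}\le C$.*

*(ii) $\|G_\vartheta\|_{q\to q}\le M(\tau+K)^2$ for $1\le q\le\infty$. Also $G_\vartheta\succeq(6M)^{-1}\mathbf 1\{K=1,t_1\ge1\}\,\mathrm{Id}$, and this event has probability at least $e^{-2M-1}$.*

*(iii) $c\le w_\theta\le C$, and $I_\theta$ has spectrum in $[c,C]$. The operators $I_\theta-w_\theta$ and $I_\theta^{-1}-1/w_\theta$ are Hilbert–Schmidt and bounded from $L^2$ to $L^\infty$.*

*(iv) If $\theta$ and $\vartheta$ both tend to $\theta^*\in\Theta$ in $L^2$, then $\mathbb E_\theta\tau\to\mathbb E_{\theta^*}\tau$ and*
$$\|I_{\theta,\vartheta}-I_{\theta^*}\|_{4\to2}+\|\Gamma_{\theta,\vartheta}-I_{\theta^*}\|_{4\to2}\to0.$$

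*Proof.* (i) We have $|S_\vartheta(f)|\le M\sum_{\mathcal U}|f(u)|+C(K+\tau)\|f\|_1$. Hölder's inequality and (3) give the moment bound. Separating equal and distinct lags in (3) also gives
$$\mathbb E|S_\vartheta(f)S_\vartheta(g)|\le C(\|fg\|_1+\|f\|_1\|g\|_1),\qquad \mathbb E|S_\vartheta(f)|\le C\|f\|_1.$$
These bound $\Gamma$. The two identities are the compensator formula and the martingale isometry up to $\tau$.

(ii) The upper bound follows from $\|X(f)\|_{L^q(0,\tau)}\le(\tau+K)\|f\|_q$ and duality. On the stated event,
$$\langle f,G_\vartheta f\rangle\ge\frac1{2M}\Big[f(0)^2+\int_0^1(f(0)+f(u))^2du\Big]\ge\frac{\|f\|_2^2}{6M}.$$
The event has probability $\exp(-2\mu-\int\phi)$.

(iii) The two-sided bounds follow from (ii), Lemma 2 and the same event. Expand $X_t(f)X_t(g)$ in the definition of $I_\theta$. The terms that use the same event twice give $\int_0^1w_\theta fg$. Terms involving $f(0)$ or $g(0)$ contribute at most $C\|f\|_1\|g\|_1$. So do terms using different events, by (3) with
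$$h(u)=\int_0^{1-u}\big(|f(v)g(v+u)|+|g(v)f(v+u)|\big)\,dv.$$
Thus $\mathcal K=I_\theta-w_\theta$ has a bounded kernel. Finally, $I_\theta^{-1}-1/w_\theta=-w_\theta^{-1}\mathcal KI_\theta^{-1}$.

(iv) Under $\theta^*$, both $\sum_i|X_{t_i}(f)|$ and $\int_0^\tau|X_t(f)|dt$ have mean at most $C\|f\|_1$. With $f=\theta-\theta^*$, this shows that the likelihood ratio from (1) tends to one in probability. By Scheffé's lemma the cycle laws converge in total variation.

With $f=\vartheta-\theta^*$, it shows that $S_\vartheta(g)$ and $\langle g,G_\vartheta g'\rangle$ converge in probability, uniformly over $|g|,|g'|\le1$. They are bounded by a fixed polynomial in $K+\tau$. Lemma 2 now gives convergence of $\mathbb E_\theta\tau$, and of both operators in $\|\cdot\|_{\infty\to1}$. To finish, use the Riesz–Thorin bound $\|B\|_{4\to2}\le C\|B\|_{\infty\to1}^{1/4}\|B\|_{3\to3}^{3/4}$. ∎

**Proof of Lemma 1.** We drop the index $z$ where possible.

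*The pilot.* Let $\vartheta_0=(1,0)$, and let $\bar G$ be the pilot average of $G_{\vartheta_0}$. By Lemma 3(ii) and Chebyshev's inequality, its spectrum lies in $[c,C]$ with probability tending to one. If $\check\theta$ is the unclipped minimizer and $f\in\mathcal V$, then $\langle f,\bar G(\check\theta-\theta)\rangle$ is the average of
$$S_{\vartheta_0}(f)-\langle f,G_{\vartheta_0}(\theta-\vartheta_0)\rangle.$$
These variables are centered, with variance at most $C\|f\|_2^2$. Summing over an orthonormal basis of $\mathcal V$ yields
$$\|\check\theta-\theta\|_2\le C\operatorname{dist}(\theta,\mathcal V)+O_P(T^{-1/8})=o_P(1).$$
Clipping does not increase this distance.

Next, $\bar\tau=\mathbb E_\theta\tau+O_P(T^{-1/4})$. The cycles used therefore have total length $T-T^{7/8}+O_P(T^{3/4})$, which is below $T$ with probability tending to one. Also $T/m_z=\tau_z/(1-\gamma)+o_P(1)$. With probability tending to one, $k_z\ge c\gamma T$, which is at least of order $\sqrt T$.

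*The inverse.* By Lemma 3(ii), with probability tending to one, $\hat I\succeq c_1\mathrm{Id}$ and $\|\hat I\|_{q\to q}\le C_1$ for every $q$. Here $0<c_1<C_1$ depend only on $M$, and the bounds hold for complex functions too. Riesz–Thorin gives
$$\|\mathrm{Id}-\hat I/C_1\|_{p\to p}\le(1-c_1/C_1)^{2/p}\,2^{1-2/p}<1$$
for some fixed $p\in(2,3]$. Hence $\hat J=C_1^{-1}\sum_{j\ge0}(\mathrm{Id}-\hat I/C_1)^j$ has norm at most $C$ on both $L^2$ and $L^p$. Let $\mathcal E_T$ be the event that these bounds and $b_z\ge cT$ hold for both sequences. Part (i) follows from Lemma 3.

*The mean.* Write $I=I_{\theta,\tilde\theta}$ and $\Gamma=\Gamma_{\theta,\tilde\theta}$. For $\mathcal F_1$-measurable $f$, independence of the cycles gives
$$\mathbb E\big[\|(\hat I-I)f\|_2^2\mid\mathcal F_1\big]\le C\|f\|_2^2/k_z.\tag{4}$$
By Lemma 3(i), the conditional mean of $Y_{zi}$ lists the coefficients of
$$\tilde\theta+\hat JI(\theta-\tilde\theta)=\theta+\hat J(I-\hat I)(\theta-\tilde\theta).$$
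By (4), the last term has norm $o_P((\gamma T)^{-1/2})$. Bessel's inequality proves (ii) for all bases at once.

*The covariance.* Let $J=I_z^{-1}$, which is bounded on $L^4$ by Lemma 3(iii). We have
$$\hat J-J=\hat J(I_z-\hat I)J,\qquad \hat J\Gamma\hat J-J=(\hat J\Gamma+\mathrm{Id})(\hat J-J)+\hat J(\Gamma-I_z)J.$$
By Lemma 3(iv), there is $\epsilon_T=o_P(1)$ such that on $\mathcal E_T$, for all $f$,
$$\|(\hat J-J)f\|_2+\|(\hat J\Gamma\hat J-J)f\|_2\le\epsilon_T\|f\|_4+C\|(\hat I-I)Jf\|_2.\tag{5}$$
Take $f=n^{-1/2}\sum_j\varepsilon_je_j$ with independent uniform signs. Then $\mathbb E_\varepsilon\|f\|_4^4\le3M^2$ by (2). Squaring (5) and averaging over the signs gives
$$\frac1n\sum_j\Big(\|(\hat J-J)e_j\|_2^2+\|(\hat J\Gamma\hat J-J)e_j\|_2^2\Big)\le C\epsilon_T^2+\frac Cn\sum_j\|(\hat I-I)Je_j\|_2^2.\tag{6}$$
By (4), the last term has conditional mean $O(T^{-1/2})$ when $b_z\ge cT$. It is therefore $o_P(1)$, even after summation over $O(\log T)$ bases. The conditional covariance of $Y_{zi}$ is the matrix of $\hat J\Gamma\hat J$, so (iii) follows. ∎

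## Appendix C. Null distribution and power of the GS test

### C.1 Gaussian comparison

For an independent standard normal vector $\zeta$, put
$$Q(A,\Omega,x)=(x+\Omega^{1/2}\zeta)^\top A(x+\Omega^{1/2}\zeta)-\operatorname{tr}(A\Omega).$$

**Lemma 4.** *Let $n=O(T^2)$, and let $A$ be $\mathcal F_2$-measurable with $0\preceq A\preceq C\,\mathrm{Id}$ on $\mathcal E_T$. Parts (i) and (ii) hold on $\mathcal E_T$, conditionally on $\mathcal F_2$.*

*(i) $U(A)$ has mean $x^\top Ax$ and variance at most $C(n+x^\top Ax)$.*

*(ii) If $|x|^2\le C_2\sqrt n$ and $F$ has three bounded derivatives, then*
$$\big|\mathbb EF(U(A)/\sqrt n)-\mathbb EF(Q(A,\Omega,x)/\sqrt n)\big|\le C'(1/T+n/T^2)^{(p-2)/2},$$
*where $C'$ depends only on $M$, $C_2$ and the derivative bounds.*

*(iii) Suppose $n=o(T^2)$ and $|x_0|^2=O(\sqrt n)$. Let $A_0$ be deterministic and symmetric, with bounded operator norm. If $\|A-A_0\|_F$ and $x_0^\top(A-A_0)x_0$ are $o_P(\sqrt n)$, then $U(A)/\sqrt n$ and $Q(A_0,\Omega_0,x_0)/\sqrt n$ have the same weak limit along any subsequence on which either converges.*

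*Proof.* List the vectors $\xi_{zi}$ as $\xi_1,\dots,\xi_m$, where $m\le2T$. Then
$$\frac{U(A)-x^\top Ax}{\sqrt n}=\sum_ic_i\,x^\top A\xi_i+\sum_{i<j}c_{ij}\,\xi_i^\top A\xi_j,\qquad|c_i|\le\frac C{\sqrt{Tn}},\quad|c_{ij}|\le\frac C{T\sqrt n}.\tag{7}$$
The terms are orthogonal, and the covariances of the $\xi_i$ have bounded operator norm. This gives (i).

For (ii), replace the $\xi_i$ one at a time by Gaussian vectors with the same covariance. Both the original and the Gaussian vectors satisfy
$$\mathbb E|y^\top\xi|^p\le C\|y^\top\mathbf e\|_p^p\le Cn^{(p-2)/2}|y|^p.\tag{8}$$
At the $i$th replacement, (7) is affine in $\xi_i$, with slope $A(c_ix+R_i)$. Here $R_i=\sum_{j\ne i}c_{ij}\xi_j$ is formed from the current vectors, and $c_{ji}=c_{ij}$. Taylor terms up to order two have equal expectations. The remainder for an increment $h$ is at most $C'|h|^p$.

By (8), $c_iAx$ contributes at most $C'T^{-p/2}n^{p/4-1}\le C'T^{-p/2}$. The contribution of $AR_i$ is at most
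$$C'\int_0^1\mathbb E|\mathbf e(u)^\top AR_i|^p\,du.$$
Since $|A\mathbf e(u)|\le C\sqrt n$, each summand $c_{ij}\mathbf e(u)^\top A\xi_j$ has variance at most $CT^{-2}$ and $p$th absolute moment at most $Cn^{(p-2)/2}T^{-p}$. Rosenthal's inequality states that, for independent centered variables,
$$\mathbb E\Big|\sum\eta_j\Big|^p\le C_p\Big[\Big(\sum\mathbb E\eta_j^2\Big)^{p/2}+\sum\mathbb E|\eta_j|^p\Big].$$
It bounds the integral by $C(T^{-p/2}+n^{(p-2)/2}T^{1-p})$. Summing over $i$ gives the stated error.

For Gaussian vectors, with sample covariance matrices $\hat C_z$,
$$U(A)=T(\bar Y_1-\bar Y_2)^\top A(\bar Y_1-\bar Y_2)-\sum_z(T/m_z)\operatorname{tr}(A\hat C_z).$$
The last sum has mean $\operatorname{tr}(A\Omega)$ and variance $O(n/T)$. Replacing it by its mean costs $C'T^{-1/2}$, which proves (ii).

For (iii), put $B=\Omega^{1/2}A\Omega^{1/2}$ and write
$$Q=x^\top Ax+2x^\top A\Omega^{1/2}\zeta+(\zeta^\top B\zeta-\operatorname{tr}B).$$
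Replace $(A,\Omega,x)$ by $(A_0,\Omega_0,x_0)$. The first term changes by $o_P(\sqrt n)$, by Lemma 1(ii) and the hypothesis. Since $\Omega_0\succeq c\,\mathrm{Id}$, we have $\|\Omega^{1/2}-\Omega_0^{1/2}\|_F\le C\|\Omega-\Omega_0\|_F$. So $B$ changes by $o_P(\sqrt n)$ in Frobenius norm, and the third term changes by $o_P(\sqrt n)$.

Finally, the operator norm of $A\Omega^{1/2}-A_0\Omega_0^{1/2}$ is both bounded and $o_P(\sqrt n)$, hence $o_P(n^{1/4})$. As $|x_0|=O(n^{1/4})$, the second term also changes by $o_P(\sqrt n)$. Now apply (ii). ∎

### C.2 Proof of Theorems 1(i) and 2

Take $A=\hat\Omega^{-1}$ and $A_0=\Omega_0^{-1}$. The critical value is $n+O(\sqrt n)$. Theorem 2(i) therefore follows from Lemmas 1(ii) and 4(i) and Chebyshev's inequality.

Theorem 1(i) is the case $\delta=0$ of Theorem 2(ii), which we now prove. Since $A-A_0=A(\Omega_0-\hat\Omega)A_0$, we have $\|A-A_0\|_F=o_P(\sqrt n)$. The histogram $f=\mathbf e^\top A_0x_0$ solves
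$$(P\sigma^2)f=(1-\gamma)\sqrt T\,P\delta-P(\Sigma-\sigma^2)f.$$
Lemma 3(iii) and the norm condition give $\|f\|_4=O(|x_0|)$. By (4) and (5), $|(\hat\Omega-\Omega_0)A_0x_0|\le o_P(1)|x_0|$. Hence $x_0^\top(A-A_0)x_0=o_P(\sqrt n)$, and Lemma 4(iii) applies.

The variable $n+Q(A_0,\Omega_0,x_0)$ has law $\chi_n^2(\Delta_T)$. Every subsequence has a further one on which $\Delta_T/\sqrt n$ converges and $n$ is constant or tends to infinity. Along it, $(\chi_n^2(\Delta_T)-n)/\sqrt n$ has a continuous limit law. Weak convergence then implies uniform convergence of the distribution functions. ∎

### C.3 Proof of Theorem 1(ii)

Let $D$ be diagonal with entries $(1-\gamma)/\langle e_j,\sigma^2e_j\rangle$. Lemmas 1 and 3(iii) give $\|\hat\Omega^{-1}-D\|_F=o_P(\sqrt n)$. For each cycle in Step 3, define
$$Y'_{zi}=\sum_{0<t_l-t_j\le1}\frac{\mathbf e(t_l-t_j)}{w_z(t_l-t_j)\,\lambda_{t_l}}.$$
By (3), $\mathbb E(y^\top Y'_{zi})^2\le C|y|^2$. In particular, the deterministic vector $d=\mathbb EY'_{1i}-\mathbb EY'_{2i}$ is bounded.

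We claim that $\mathbb E[|Y_{zi}-Y'_{zi}|^2\mid\mathcal F_2]=o_P(n)$. There are three changes to account for:

- Replacing $\hat J_z$ by $1/w_z$ costs $o_P(n)$, by (6) and Lemma 3(i),(iii).
- Dropping the pilot coefficients and the compensator $K\int\mathbf e/w_z$ costs $O(1)$, by Bessel's inequality.
- Replacing $X_{t_l}(\tilde\theta_z)$ by $\lambda_{t_l}$ costs at most $Cn\,\mathbb E[K^4\min\{1,\sum_l|X_{t_l}(\tilde\theta_z-\theta_z)|\}\mid\mathcal F_2]$. This is $o_P(n)$ by Lemma 2 and Cauchy–Schwarz.

Let $U'$ be the statistic built from $Y'$, and expand $U(\hat\Omega^{-1})$ and $U'(D)$ as in (7). By orthogonality and the claim, their quadratic parts differ by $o_P(\sqrt n)$. Under $H_0$ the constant and linear parts of $U$ are $o_P(\sqrt n)$. Those of $U'$ sum to $Td^\top Dd+O_P(\sqrt T)$. Since $n\asymp T^2$,
$$\widehat{GS}_T=n-Td^\top Dd+U'(D)+o_P(\sqrt n).$$

If no bin contains lags from two different cycles, then $U'(D)=0$. For a suitable $C_3$, there are at most $C_3T$ lags in all, with probability tending to one. By (3), a new cycle hits a given set of at most $C_3T$ bins with probability at most $CT/n$.

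Reveal the cycles in order, and call a step good if it hits no occupied bin or if more than $C_3T$ bins were already occupied. All steps are good with probability at least $(1-CT/n)^{2T}$. Hence $\liminf\mathbb P(U'(D)=0)\ge c'>0$.

For every $\epsilon>0$, the statistic thus has mass at least $c'-o(1)$ in a deterministic interval of length $\epsilon\sqrt n$. The $\chi_n^2$ mass of any such interval is $O(\epsilon)$. Taking $\epsilon$ small proves the claim. ∎

## Appendix D. Minimax optimality

In this appendix constants may also depend on the fixed quantities of each construction, except in the proof of Theorem 4(i). Write $a(y)=(1-|y|^{2s})_+$. Direct integration gives
$$\int a=\frac{4s}{2s+1},\qquad\kappa:=\int a^2=\frac{16s^2}{(2s+1)(4s+1)},\qquad\frac{\int|y|^{2s}a}{\int a}=\frac1{4s+1}.\tag{9}$$
For $\rho=\rho_T$ and $r$ as in Theorem 3, we have $r=o(T^2)$, $T\rho^2\asymp\sqrt r$, and
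$$r^{2s}\rho^2\to(4s+1)L^2,\qquad\frac{4s}{4s+1}\cdot\frac{T\rho^2}{\sqrt{2\kappa rV}}\to\beta.\tag{10}$$

### D.1 Proof of Theorem 3(i)

The operator $\Sigma-\sigma^2$ is Hilbert–Schmidt, and $\gamma\to0$. In the complex Fourier basis, dominated convergence and Parseval's identity give
$$\frac1r\|A^{1/2}\Omega_0A^{1/2}\|_F^2=\sum_{h\in\mathbb Z}|\widehat{\sigma^2}_h|^2\,\frac1r\sum_ja\Big(\frac jr\Big)a\Big(\frac{j+h}r\Big)+o(1)\to\kappa V.$$
By Lemma 1(iii), the same limit holds in probability with $\hat\Omega$.

Suppose $T\|\delta\|_2^2=O(\sqrt r)$. The linear term of $Q(A,\Omega_0,x_0)$ is then $O_P(r^{1/4})$. Its centered quadratic term is asymptotically normal by Lyapunov's theorem, because the eigenvalues are bounded. Lemma 4(iii) yields
$$Z_T(A)-\frac{x_0^\top Ax_0}{\sqrt{2\kappa rV}}\Rightarrow N(0,1).\tag{11}$$
This proves the statement about the level.

For any sequence of parameters in $\mathcal A_T$,
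$$x_0^\top Ax_0=T\sum_ja(j/r)|\hat\delta_j|^2\ge T\big(\|\delta\|_2^2-L^2r^{-2s}\big).$$
By (10), the shift in (11) has lower limit at least $\beta$. Along subsequences where it is bounded, the same inequality gives $T\|\delta\|_2^2=O(\sqrt r)$, so (11) applies. Along subsequences where it diverges, the power tends to one by Lemmas 1(ii) and 4(i). ∎

### D.2 A second-moment bound

For $s\le1/2$, the quantity $T\rho_T^3$ does not vanish, so a direct bound on the cubic likelihood terms is too weak. We control these terms by concentration over the prior instead.

Let $\theta^0$ be interior. Fix an integer $q\ge1$, continuous functions $v_1,v_2$ with compact support in $(0,1)$, and a real $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=0$. For a large integer $r$ and small $\rho$, let $u_k=k/(qr)$ for $1\le k\le qr$, and put
$$h_{zk}(u)=\rho q^{-1/2}v_z(u_k)\,\psi(r(u-u_k)),\qquad g_z=\sum_k\varepsilon_kh_{zk}.$$
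The independent uniform signs $\varepsilon_k$ are shared by the two processes. The prior sets $\theta_z=(\mu_z^0,\phi^0+g_z)$. Since $\|g_z\|_\infty\le C\rho$ and $\int g_z=0$, these parameters lie in $\Theta$.

Let $\mathcal L$ be the likelihood ratio of this mixture to $\theta^0$, based on the first $m_z^*=\lceil(1+T^{-1/8})T/\tau_z\rceil$ cycles of each process. Write $\mathbb E_0$ for expectation under $\theta^0$. These cycles cover $[0,T]$ with probability tending to one under $\theta^0$. They also do so under the mixture whenever $\mathbb E_0\mathcal L^2=O(1)$. In that case we may treat all tests and statistics as functions of these cycles.

Primes denote the same construction at a second pair $(r',\rho')$, with independent signs. Define
$$B_{kl}=\sum_zm_z^*\langle h_{zk},I_zh'_{zl}\rangle.$$
The bumps have bounded overlap. So the map $y\mapsto\sum y_kh_{zk}$ has operator norm at most $C\rho/\sqrt r$ and Hilbert–Schmidt norm at most $C\rho$. Consequently
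$$\|B\|_{\rm op}\le\frac{CT\rho\rho'}{\sqrt{rr'}},\qquad\|B\|_F\le\frac{CT\rho\rho'}{\sqrt{\max(r,r')}}.\tag{12}$$

**Lemma 5.** *Put $\bar\rho=\max(\rho,\rho')$ and $\underline r=\min(r,r')$. Suppose that $\underline r\to\infty$, and that $\bar\rho$, $T^2\bar\rho^6/\underline r$ and $\|B\|_{\rm op}$ tend to zero. Then, for each fixed $t>1$,*
$$\mathbb E_0\mathcal L\mathcal L'\le(1+o(1))\exp(t\|B\|_F^2/2).$$

*Proof.* By (1) and $\int g_z=0$, the likelihood ratio of one cycle is
$$\prod_{i\le K}\Big(1+\frac{X_{t_i}(g_z)}{X_{t_i}(\theta_z^0)}\Big)=1+S+R,\qquad S=S_{\theta_z^0}(g_z).$$
Each fraction is at most $\|g_z\|_\infty/\inf\phi^0$ in absolute value. For small $\rho$ it follows that $|S|\le C\rho e^{\eta K/2}$ and $|R|\le C\rho^2e^{\eta K/2}$. Put
$$D(\varepsilon,\varepsilon')=\sum_zm_z^*\,\mathbb E_{\theta_z^0}[SR'+RS'+RR'].$$
Likelihood ratios have mean one, and $\mathbb E_{\theta_z^0}SS'=\langle g_z,I_zg_z'\rangle$. Independence of cycles and $1+y\le e^y$ therefore give
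$$\mathbb E_0\mathcal L\mathcal L'\le\mathbb E_{\varepsilon,\varepsilon'}\exp(\varepsilon^\top B\varepsilon'+D).$$

First consider the mean of $D$. We have $\mathbb E_\varepsilon S=0$. The remainder $R$ is a linear combination of products of values of $g_z$ at distinct lags. If all lags are more than $C/r$ apart, these values are independent and centered, so $\mathbb E_\varepsilon R=0$. The second bound in (3) gives $|\mathbb ED|\le CT\bar\rho^4/\underline r\to0$.

Next, flipping $\varepsilon_k$ leaves $S$ and $R$ unchanged unless a lag falls in the support of the $k$th bump. By the first bound in (3), it changes $D$ by at most $CT\bar\rho^3/r$. The analogous bound holds for $\varepsilon'_l$. For a function of independent variables with bounded differences $d_k$, McDiarmid's inequality gives
$$\mathbb Ee^{y(D-\mathbb ED)}\le\exp\Big(y^2\sum d_k^2/8\Big).$$
Here $\sum d_k^2\le CT^2\bar\rho^6/\underline r\to0$. So $\mathbb Ee^{yD}\to1$ for every fixed $y$.

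Finally, $\cosh y\le e^{y^2/2}$ lets us replace each sign vector in turn by a Gaussian one. For fixed $y$ this gives
$$\mathbb Ee^{y\varepsilon^\top B\varepsilon'}\le\det(\mathrm{Id}-y^2B^\top B)^{-1/2}\le\exp\big((1+o(1))y^2\|B\|_F^2/2\big).$$
Apply Hölder's inequality with an exponent $y\in(1,t)$. ∎

### D.3 Proof of Theorem 3(ii)

Use the prior above, with $(r,\rho)$ as in (10). Put $v=v_1-v_2$ and $\hat\psi(y)=\int\psi(u)e^{-2\pi iuy}du$.

*Size of the signal.* Let $b$ be even, continuous and of polynomial growth. We claim that
$$\rho^{-2}\sum_jb(j/r)|\hat\delta_j|^2\to\int v^2\int b|\hat\psi|^2\quad\text{in prior probability}.\tag{13}$$
Indeed,
$$\hat\delta_j=\frac{\rho\,\hat\psi(j/r)}{r\sqrt q}\sum_k\varepsilon_kv(u_k)e^{-2\pi iju_k},$$
so the mean in (13) converges as a product of Riemann sums. The variance of a quadratic form in signs is at most twice its squared Frobenius norm. By the discrete Parseval identity, it is here at most
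$$\frac C{r^2}\sum_{j=1}^{qr}\Big(\sum_{h\in\mathbb Z}\big(|b||\hat\psi|^2\big)(j/r+qh)\Big)^2=O(1/r).$$
This proves (13).

By (10) and (13), the prior mass of $\mathcal A_T$ tends to one provided that
$$\int v^2\int|\hat\psi|^2>1,\qquad\int v^2\int|y|^{2s}|\hat\psi|^2<\frac1{4s+1}.\tag{14}$$
The limit (11) holds along every sequence of sign vectors. Together with (13), it shows that $Z_T(A)\Rightarrow N(\beta_-,1)$ under the mixture, where
$$\beta_-=\lim\frac{T\rho^2}{\sqrt{2\kappa rV}}\int v^2\int a|\hat\psi|^2.$$

*Second moment.* Take $(r',\rho')=(r,\rho)$. Lemma 5 applies, since $T^2\rho^6/r=O(\rho^2)$ and $\|B\|_{\rm op}=O(r^{-1/2})$. Put
$$\iota_z=w_z/\tau_z,\qquad\omega=\iota_1v_1^2+\iota_2v_2^2,\qquad\Xi(y)=\int\psi(u)\psi(u+y)\,du.$$
The Hilbert–Schmidt operators $I_z-w_z$ contribute $O(T\rho^2/r)=o(1)$ to $B$ in Frobenius norm. If the $\iota_z$ are continuous, the remaining entries vanish unless $|k-l|\le C$, and there they equal
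$$\frac{T\rho^2}{qr}\Big[\omega(u_k)\,\Xi\Big(\frac{k-l}q\Big)+o(1)\Big]$$
uniformly. Hence
$$\tfrac12\|B\|_F^2\to\beta_+^2:=\lim\frac{T^2\rho^4}{2r}\int\omega^2\cdot\frac1q\sum_{h\in\mathbb Z}\Xi(h/q)^2.$$
The formula extends to bounded measurable $\iota_z$ by $L^2$ approximation, because Cauchy–Schwarz and bounded overlap give
$$T^2\sum_{k,l}\langle h_{zk},fh_{zl}\rangle^2\le C\frac{T^2\rho^4}r\|f\|_2^2\le C\|f\|_2^2.$$
Letting $t\downarrow1$ in Lemma 5, we obtain $\limsup\mathbb E_0\mathcal L^2\le e^{\beta_+^2}$.

*From the second moment to power.* Pass to a subsequence on which $(Z_T(A),\mathcal L)$ converges weakly under $\theta^0$ to $(Z,\mathcal L_\infty)$. Here $Z\sim N(0,1)$. Uniform integrability gives $\mathbb E[\mathcal L_\infty F(Z)]=\mathbb EF(Z+\beta_-)$ for bounded continuous $F$. Therefore
$$\mathcal L_*:=\mathbb E[\mathcal L_\infty\mid Z]=e^{\beta_-Z-\beta_-^2/2},\qquad\mathbb E(\mathcal L_\infty-\mathcal L_*)^2\le e^{\beta_+^2}-e^{\beta_-^2}.$$
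For any test and any $y>0$, we have $\mathcal L\varphi_T\le y\varphi_T+(\mathcal L-y)_+$. Choose $y=e^{\beta_-c_\alpha-\beta_-^2/2}$, for which $y\alpha+\mathbb E(\mathcal L_*-y)_+=\Phi(\beta_--c_\alpha)$. Under (14), it follows that
$$\limsup_T\inf_{\mathcal A_T}\mathbb E\varphi_T\le\Phi(\beta_--c_\alpha)+\big(e^{\beta_+^2}-e^{\beta_-^2}\big)^{1/2}.\tag{15}$$

*Choice of the prior.* As $q\to\infty$, $q^{-1}\sum_h\Xi(h/q)^2\to\int|\hat\psi|^4$. With this limit in place, (9) and (10) show that both $\beta_-$ and $\beta_+$ equal $\beta$ for
$$v_1=\frac1{\iota_1\sqrt V},\qquad v_2=-\frac1{\iota_2\sqrt V},\qquad\hat\psi^2=\frac a{\int a}.$$
Indeed, these choices give
$$\int v^2=1,\qquad\int\omega^2=\frac1V,\qquad\int a\hat\psi^2=\frac{4s}{4s+1},\qquad\int\hat\psi^4=\frac{2s+1}{4s+1}.$$
They also give equality in both parts of (14). It remains to approximate them by admissible choices.

Replace $a(y)/\int a$ by $\varsigma^{1+s}a(\varsigma y)/\int a$, with $\varsigma>1$ close to one. This multiplies the two quantities in (14) by $\varsigma^s$ and $\varsigma^{-s}$, so both inequalities become strict.

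Now approximate $v_z$ in $L^4$ by continuous functions with compact support in $(0,1)$. Approximate $\hat\psi$ in $L^4\cap L^2((1+|y|^{2s})dy)$ by the transform of a real $C_c^\infty$ function with integral zero. To do so, first approximate by an even real Schwartz function, and then cut off its inverse transform. Finally subtract $(\int\psi)R^{-1}\psi_0(\cdot/R)$, where $\psi_0\in C_c^\infty$ has integral one. The transform of this correction tends to zero in both norms as $R\to\infty$.

Taking $q$ large, we obtain admissible priors that satisfy (14), with $\beta_\pm$ arbitrarily close to $\beta$. The theorem follows from (15). ∎

### D.4 Proof of Theorem 4

Put $r_0(s)=(L^2T/\ell_T)^{2/(4s+1)}$ and $\rho^*=\rho_T^*(s,L)$. Then
$$L^2r_0^{-2s}=\rho^{*2},\qquad T\rho^{*2}=\ell_T\sqrt{r_0}.$$

*(i)* Assume $H_0$. By Lemma 1, with probability tending to one, all orders in the grid satisfy $|x|^2\le\log T$ and $\|\hat\Omega\|_F\ge0.99\|\Omega\|_F\ge c\sqrt n$. Work on this event, given $\mathcal F_2$.

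Since $n\ge\log^4T$ and $\|\Omega\|_{\rm op}\le C$, diagonalizing $\Omega$ shows that $Q(\mathrm{Id},\Omega,x)/(\sqrt2\|\Omega\|_F)$ has log moment generating function $t^2/2+o(1)$, uniformly for $0\le t\le2\ell_T$. It therefore exceeds $1.9\ell_T$ with probability at most $2(\log T)^{-1.8}$.

Apply Lemma 4(ii) to translates of one smooth step function. For large $T$, the rejection probability at order $r$ is at most
$$2(\log T)^{-1.8}+C(1/T+r/T^2)^{(p-2)/2}.$$
The sum over the dyadic grid tends to zero.

Under the alternative, take the grid point $r\in[r_0,2r_0)$, which exists for large $T$. Then $|x_0|^2\ge(C_*^2-1)\ell_T\sqrt{r_0}$. The threshold for $U(\mathrm{Id})$ is at most $C(M)\ell_T\sqrt{r_0}$. For large $C_*$, Lemmas 1(ii) and 4(i) show that the power tends to one.

*(ii)* Decrease $s_2$, if necessary, until $3/(4s_1+1)<1+2/(4s_2+1)$. Choose $N_T\asymp\log T/\log\log T$ integers in $[r_0(s_2),r_0(s_1)]$, with successive ratios at least $\log T$. Each such $r$ equals $r_0(s)$ for some $s\in[s_1,s_2]$.

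At each scale use the prior of D.2 with $q=1$, $v_2=0$, fixed nonzero $v_1$ and $\psi$, and $\rho=\epsilon\rho_T^*(s,L)$. Apply (13) with $b=1$ and with $b=1+|y|^{2s_2}$. For small fixed $\epsilon$ and some $c_*>0$, each prior gives mass $1-o(1)$ to $\mathcal A_T(s,L,c_*\rho_T^*(s,L))$, uniformly over the scales.

For any two scales $r\le r'$, the choice of $s_2$ gives
$$T^2\bar\rho^6/r\le C\ell_T^3\,r'^{3/2}/(Tr)\to0.$$
By (12), $\|B\|_{\rm op}\to0$ and $\|B\|_F^2\le C\epsilon^4\ell_T^2\sqrt{r/r'}$. Lemma 5 thus applies uniformly over pairs of scales. The average $\bar{\mathcal L}$ of the $N_T$ likelihood ratios satisfies
$$\mathbb E_0\bar{\mathcal L}^2\le1+o(1)+2(\log T)^{C\epsilon^4}/N_T\to1$$
for small $\epsilon$. Hence the total variation distance between the combined mixture and the null tends to zero, which proves (ii). ∎
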